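# A Maximum of Products: Near-Minimax Debiasing of Ratings Missing Not at Random under Approximate Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings in recommender systems are often missing not at random (MNAR). The usual guarantee for doubly robust evaluation is a product of two errors, one for the learned propensities and one for the imputations. With about $d$ ratings per user and item, neither error need be small. We determine, up to logarithmic factors, how much bias is unavoidable.

Let $a_j$ and $b_j$ bound the errors of bounded rank-$j$ approximations to the log-propensities and the expected ratings. For every pair of such profiles, the minimax error is, up to logarithms,
$$\max_j\ \min\{a_j,\sqrt{j/d}\}\cdot\min\{b_j,\sqrt{j/d}\}.$$
The usual guarantee maximizes the two factors separately and can be polynomially larger. One polynomial-time estimator attains the new rate without knowing the profiles, and the rate becomes the bias term of a generalization bound. Reweighting based on the missingness pattern alone cannot attain it in general.

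We assume independent entries, rating noise independent of selection, propensities within a constant factor of a known level, and $d$ at least logarithmic in the matrix size. The lower bounds need comparable numbers of users and items. No incoherence or spectral gap is assumed.

## 1 Introduction

A recommender is judged by its accuracy on all user-item pairs, but it is evaluated on the few pairs that users chose to rate. Those choices reflect the same tastes as the ratings do. An average over the observed ratings can therefore be far from the average over all of them.

Two standard remedies are to impute the missing errors (Steck, 2010) and to weight the observed ones by inverse propensities (Schnabel et al., 2016). Wang et al. (2019) combine them in a doubly robust (DR) estimator and learn the prediction and imputation models jointly. The bias of their estimator is an inner product of a propensity error and an imputation error, so it vanishes when either model is exact.

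Their generalization bound takes both models as given. In practice both are learned from one sparse matrix, often by factorization, and neither is exact. Weak latent factors cannot be recovered, yet together they may carry much of the selection bias. This leaves open how well a recommender can be evaluated and trained once the cost of learning the two models is counted.

We answer this question for approximately low-rank models. Factorization learns the two matrices with errors of order at most $\max_j\bar a_j$ and $\max_j\bar b_j$, where $\bar a_j=\min\{a_j,\sqrt{j/d}\}$ and $\bar b_j=\min\{b_j,\sqrt{j/d}\}$. The DR guarantee is the product of these maxima. We show that the right quantity is $\max_j\bar a_j\bar b_j$. Errors in the two models cause unavoidable bias only when they occur at the same rank.

Under the assumptions in the abstract, our contributions are as follows.

- We construct an estimator that attains $\max_j\bar a_j\bar b_j$ up to a factor $\log d$. If either matrix has rank $k$ and the other is arbitrary, its error is $O(k/d)$, where the product guarantee is $\sqrt{k/d}$.
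- We prove a generalization bound for finite hypothesis spaces in which both auxiliary models are learned from the data.
- We prove a lower bound that matches up to logarithms for every pair of profiles. It applies to all estimators and to all learners that select from the hypothesis space.
- We prove a larger lower bound for estimators that weight ratings using only the missingness pattern. They are suboptimal even when the ratings are arbitrary, so that no imputation model is correct.

## 2 Preliminaries

There are $N$ users and $M$ items, with $N+M\ge8$. Products and functions of matrices are always entrywise, and a scalar also denotes a constant matrix. Let
$$\langle F,G\rangle=\frac1{NM}\sum_{u,i}F_{u,i}G_{u,i},\qquad \|F\|^2=\langle F,F\rangle,\qquad\|F\|_1=\langle1,|F|\rangle .$$
We write $\|F\|_{\rm op}$ and $\|F\|_*$ for the spectral and nuclear norms divided by $\sqrt{NM}$, and $\|F\|_\infty$ for the largest absolute entry. Thus $\langle F,G\rangle\le\|F\|_{\rm op}\|G\|_*$ and $\|G\|_*\le\sqrt{\operatorname{rank}G}\,\|G\|$.

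Fix $\kappa\ge1$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on $\kappa$.

**Data.** The ratings $r_{u,i}\in[0,1]$ and the indicators $o_{u,i}\in\{0,1\}$ are mutually independent, and form matrices $R$ and $O$. We observe $O$ and $OR$. Write
$$Y=\mathbb ER,\qquad P(o_{u,i}=1)=p\,e^{\kappa\Theta_{u,i}},\qquad\|\Theta\|_\infty\le1,\qquad pe^\kappa\le\tfrac12 .$$
The numbers $p$ and $\kappa$ are known. The matrices $\Theta$ and $Y$ are unknown and may be related in any way. A fixed rating matrix, as in Wang et al. (2019), is the case $R=Y$. Set
$$n=pNM,\qquad d=p\min(N,M),\qquad\tau=d^{-1/2},\qquad\ell=\log(N+M).$$
We assume throughout that $d\ge\ell$.

**Target.** For a fixed $Z\in[0,1]^{N\times M}$ we estimate $\psi(Z)=\langle Z,Y\rangle$. The inaccuracy of a prediction matrix $\hat R\in[0,1]^{N\times M}$ is
$$\mathcal P(\hat R)=\mathbb E\|\hat R-R\|^2=\|\hat R\|^2-2\psi(\hat R)+\mathbb E\|R\|^2. \tag{1}$$
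The last term is the same for all prediction matrices, and it equals $\psi(1)$ for binary ratings. Any other loss with values in $[0,1]$ can be evaluated by using the matrix of losses in place of $R$.

**Profiles.** A *profile* is a sequence $1=a_1\ge a_2\ge\dots\ge0$. Let $\mathcal C=[-\kappa,\kappa]^{N\times M}$. A matrix $F$ *has profile* $a$ if for every $j$ some $F_j\in\mathcal C$ of rank at most $j$ satisfies $\|F-F_j\|\le a_j$. The profile $a\equiv1$ imposes no restriction on $\Theta$ or $Y$. Rank at most $k\ge2$ corresponds to $a_j=\mathbb 1\{j<k\}$.

Let $\mathcal M(a,b)$ be the set of data laws in which $\Theta$ has profile $a$ and $Y$ has profile $b$. Define
$$\bar a_j=\min\{a_j,\sqrt{j/d}\},\qquad\bar b_j=\min\{b_j,\sqrt{j/d}\},$$
$$\mathcal B=\max_{j\ge1}\bar a_j\bar b_j,\qquad\mathcal S=\sum_{j\in\{1,2,4,\dots\},\ j\le d}\bar a_j\bar b_j .$$
We have $\mathcal S\le(1+\log_2d)\mathcal B$. Both quantities are at least $1/d\ge n^{-1/2}$.

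## 3 Balanced Doubly Robust Estimator

Fix a failure probability $\eta\in(0,1)$, and put $x=\log(20/\eta)$ and $\delta=\sqrt{x/n}$. We assume $\delta\le1$, since otherwise our upper bounds are trivial. The constants $C_0,C_1,C_2$ below are fixed in the appendix.

Give each pair an independent uniform label in $\{0,1,2\}$. Let $J_h$ be three times the indicator matrix of label $h$, and let $\tilde O=O/p$. We first fit two factorizations on fold 0:
$$\begin{aligned}\hat\Theta&\in\operatorname*{argmin}_{G\in\mathcal C}\ \langle1,e^{\kappa G}\rangle-\kappa\langle J_0\tilde O,G\rangle+C_0\tau\|G\|_*,\\ \hat Y&\in\operatorname*{argmin}_{G\in\mathcal C}\ \langle J_0\tilde O,(G-R)^2\rangle+C_0\tau\|G\|_* .\end{aligned}\tag{2}$$
Their errors are $A=\Theta-\hat\Theta$ and $X=Y-\hat Y$. They obey an oracle inequality of a familiar kind (cf. Klopp, 2014). See the appendix for all proofs omitted from the text.

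**Lemma 3.1 (Error of Factorization).** *Let $F$ be $\Theta$ or $Y$, let $\hat F$ be its estimate, and fix $F^\circ\in\mathcal C$. With probability at least $1-e^{-x}$,*
$$\|\hat F-F\|^2+\tau\|\hat F-F^\circ\|_*\lesssim\|F-F^\circ\|^2+\min\{\tau^2\operatorname{rank}F^\circ,\ \tau\|F^\circ\|_*\}+\delta .$$

With $W=e^{-\kappa\hat\Theta}$, the DR estimator on fold 1 is
$$\hat\psi_{\rm DR}=\langle J_1Z,\ \hat Y+\tilde OW(R-\hat Y)\rangle .$$
Its bias is essentially $\langle Z(e^{\kappa A}-1),X\rangle$, which Cauchy–Schwarz bounds by $C\|A\|\|X\|$. One can do better by pairing the nuclear norm of one factor with the spectral norm of the other. No model is needed to make a residual small in spectral norm, because the sampling noise has spectral norm $O(\tau)$.

Call a matrix $E$ *balanced* if
$$|\langle E,G\rangle|\le C_1(\tau\|G\|_*+\delta)\quad\text{whenever }\|G\|_\infty\le2\kappa .$$
By the minimax theorem, this means that $E=E_1+E_2$ with $\|E_1\|_{\rm op}\le C_1\tau$ and $2\kappa\|E_2\|_1\le C_1\delta$. It is therefore a semidefinite constraint.

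Write $\|G\|_o^2=\langle J_1\tilde O,G^2\rangle$. Among matrices with entries bounded by $C_2$ in absolute value, choose
$$\Gamma\ \text{ minimizing }\|\Gamma\|_o\ \text{ such that }\ J_1\big(\tilde O(ZW-\Gamma)-Z\big)\text{ is balanced},\tag{3}$$
$$\Lambda\ \text{ minimizing }\|\Lambda\|\ \text{ such that }\ J_1\Lambda-J_2Z\tilde OW(R-\hat Y)\text{ is balanced}.\tag{4}$$
An infeasible program returns zero. Ties are broken using only the inputs of the program. Define
$$c_{\rm W}=\langle J_1\tilde O\Gamma,R-\hat Y\rangle,\qquad c_{\rm I}=\langle J_1(\tilde OW-1),\Lambda\rangle,$$
$$\hat\psi_{\rm W}=\hat\psi_{\rm DR}-c_{\rm W},\qquad\hat\psi_{\rm I}=\hat\psi_{\rm DR}-c_{\rm I}.$$
Both estimators have the DR form. The first changes the weights $ZW$ to $ZW-\Gamma$. The second changes the imputations $Z\hat Y$ to $Z\hat Y+\Lambda$.

**Lemma 3.2 (Corrected Weights).** *Fix $Y^\circ\in\mathcal C$. With probability at least $1-9e^{-x}$,*
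$$|\hat\psi_{\rm W}-\psi(Z)|\lesssim\tau\|Y^\circ-\hat Y\|_*+\|A\|\,\|Y-Y^\circ\|+\delta,$$
$$\|\Gamma\|_o\lesssim\|A\|+\delta,\qquad|c_{\rm W}|\lesssim\|\Gamma\|_o\|X\|+\delta .$$

**Lemma 3.3 (Corrected Imputations).** *Fix $\Theta^\circ\in\mathcal C$. With probability at least $1-4e^{-x}$,*
$$|\hat\psi_{\rm I}-\psi(Z)|\lesssim\tau\|\Theta^\circ-\hat\Theta\|_*+\|X\|\,\|\Theta-\Theta^\circ\|+\|A\|^2+\delta,$$
$$\|\Lambda\|\lesssim\|X\|,\qquad|c_{\rm I}|\lesssim\|A\|\|\Lambda\|+\delta .$$

We would like to use $\hat\psi_{\rm W}$ when $Y$ is the simpler matrix and $\hat\psi_{\rm I}$ when $\Theta$ is. We do not know which case holds, but observable lower bounds on the two errors are enough to choose. Put
$$g_{\rm W}=\|\Gamma\|_o+\sqrt\delta,\quad g_{\rm I}=\|\Lambda\|+\sqrt\delta,\quad\hat s=g_{\rm W}+\frac{|c_{\rm I}|}{g_{\rm I}},\quad\hat t=g_{\rm I}+\frac{|c_{\rm W}|}{g_{\rm W}}.$$
The *balanced DR estimator* $\hat\psi(Z)$ is $\hat\psi_{\rm I}$ if $\hat s\le\hat t$ and $\hat\psi_{\rm W}$ otherwise, clipped to $[0,1]$.

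**Lemma 3.4 (Cost of Selection).** *On the events of Lemmas 3.2 and 3.3,*
$$|\hat\psi(Z)-\psi(Z)|\lesssim\min\big\{|\hat\psi_{\rm I}-\psi(Z)|+\|A\|^2,\ |\hat\psi_{\rm W}-\psi(Z)|+\|X\|^2\big\}+\delta .$$

*Proof.* The two lemmas give $\hat s\lesssim\|A\|+\sqrt\delta$ and $\hat t\lesssim\|X\|+\sqrt\delta$. Expanding the product shows that $\hat s\hat t\ge|c_{\rm W}|+|c_{\rm I}|\ge|\hat\psi_{\rm W}-\hat\psi_{\rm I}|$. If $\hat\psi_{\rm I}$ is selected, then $\hat s\hat t\le\hat t^2$. Otherwise $\hat s\hat t\le\hat s^2$. In both cases the selected value is within $\hat t^2$ of $\hat\psi_{\rm W}$ and within $\hat s^2$ of $\hat\psi_{\rm I}$. Clipping cannot increase the error. □

**Theorem 3.1 (Upper Bound).** *For all profiles $a,b$, every law in $\mathcal M(a,b)$ and every fixed $Z\in[0,1]^{N\times M}$, with probability at least $1-\eta$,*
$$|\hat\psi(Z)-\psi(Z)|\le C\Big(\mathcal S+\sqrt{\frac{\log(20/\eta)}n}\Big).$$
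*The same bound holds with $\min\{\|\Theta\|_*,\|Y\|_*\}/\sqrt d$ in place of $\mathcal S$.*

The estimator solves four convex programs of polynomial size and does not use the profiles.

**Corollary 3.1 (Polynomial Decay).** *Let the two profiles be $j^{-\alpha}$ and $j^{-\beta}$, in either order, with $\alpha\ge\beta\ge0$ and $\alpha>0$. With constants depending on $\alpha$ and $\beta$, we have $\mathcal B\asymp d^{-\gamma}$, where*
$$\gamma=\begin{cases}(\alpha+\beta)/(1+2\beta),&\alpha\le1/2,\\ 2\alpha/(1+2\alpha),&\alpha\ge1/2.\end{cases}$$
*If $\alpha\ne1/2$, then also $\mathcal S\asymp d^{-\gamma}$.*

*Proof.* The product $\bar a_j\bar b_j$ equals $j/d$ up to $j=d^{1/(1+2\alpha)}$. It equals $j^{1/2-\alpha}/\sqrt d$ from there up to $j=d^{1/(1+2\beta)}$, and $j^{-\alpha-\beta}$ afterwards. The maximum is at one of the two break points. For $\alpha\neq1/2$, the dyadic terms decay geometrically away from it. □

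The product guarantee has exponent $\frac\alpha{1+2\alpha}+\frac\beta{1+2\beta}$, which is smaller than $\gamma$ unless $\alpha=\beta$. Once the simpler matrix has $\alpha\ge1/2$, the other matrix no longer affects the exponent. Table 1 gives examples.

**Table 1:** Errors up to logarithmic factors, for $2\le k\le K\le d$ and $N\asymp M$. The lower bounds come from Section 5.

| Structure | Lower bound for weighting | DR product guarantee | Minimax error |
|---|---|---|---|
| One matrix of rank $k$, the other arbitrary | $\sqrt{k/d}$ | $\sqrt{k/d}$ | $k/d$ |
| Ranks $k$ and $K$ | $\sqrt{k/d}$ | $\sqrt{kK}/d$ | $k/d$ |
| $a_j=j^{-1}$, $b_j=j^{-1/4}$ | $d^{-5/12}$ | $d^{-1/2}$ | $d^{-2/3}$ |
| $a_j=j^{-1/3}$, ratings arbitrary | $d^{-1/5}$ | $d^{-1/5}$ | $d^{-1/3}$ |

## 4 Joint Learning Approach

Programs (3) and (4) depend on $Z$. When $Z$ is a prediction matrix, the imputations follow the prediction model, as in the joint learning of Wang et al. (2019). Here the weights follow it too.

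**Algorithm 1** Balanced Joint Learning

> **input:** observed ratings, a finite $\mathcal H\subset[0,1]^{N\times M}$, and $\eta$
> 1. Draw the labels and fit $\hat\Theta,\hat Y$ by (2).
> 2. For each $\hat R\in\mathcal H$, compute $\hat\psi(\hat R)$ with failure probability $\eta/|\mathcal H|$.
> 3. Return $\hat R^\ddagger\in\operatorname{argmin}_{\hat R\in\mathcal H}\ \|\hat R\|^2-2\hat\psi(\hat R)$.

**Theorem 4.1 (Generalization Bound).** *For every law in $\mathcal M(a,b)$, with probability at least $1-\eta$,*
$$\mathcal P(\hat R^\ddagger)\le\min_{\hat R\in\mathcal H}\mathcal P(\hat R)+\underbrace{C\,\mathcal S}_{\text{bias}}+\underbrace{C\sqrt{\frac{\log(20|\mathcal H|/\eta)}n}}_{\text{variance}} .$$

*Proof.* By (1), the excess inaccuracy is at most $4\max_{\hat R\in\mathcal H}|\hat\psi(\hat R)-\psi(\hat R)|$. Apply Theorem 3.1 and a union bound. □

The variance term has the usual order for known propensities. The bias term does not grow with $\mathcal H$, even when $\mathcal H$ is exponentially large. We do not claim that the search over $\mathcal H$ is efficient.

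Selection may also depend on the realized rating, as in the naive Bayes propensity model. A small randomized sample handles this case.

**Corollary 4.1 (Value-Dependent Selection).** *Let ratings lie in a known finite set $\mathcal V$. Let the pairs $(o_{u,i},r_{u,i})$ be independent, with*
$$P(o_{u,i}=1\mid r_{u,i})=p\,e^{\kappa\Theta_{u,i}}\,\pi(r_{u,i})$$
*for an unknown $\pi:\mathcal V\to[1/\kappa,1]$. Suppose that $\Theta,Y$ have profiles $a,b$ and that $d\ge\kappa\ell$. Suppose also that we have $m$ independent fresh ratings at uniformly random pairs. Then some learner satisfies the bound of Theorem 4.1 with probability at least $1-3\eta$, with the additional term $C\sqrt{|\mathcal V|\log(NM/\eta)/m}$.*

The additional term depends on neither $\mathcal H$ nor the profiles.

## 5 Lower Bounds

In this section we assume $\max(N,M)\le\kappa\min(N,M)$ and $N+M\ge C$. The hard instances have binary ratings.

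**Theorem 5.1 (Minimax Lower Bound).** *For profiles $a,b$, let*
$$\mathcal L=\max_{1\le j\le d+1}\frac{\min\{\bar a_j,\ell^{-1/2}\}\,\min\{\bar b_j,\ell^{-1/2}\}}{\log^2(2j)} .$$
*Then $\mathcal L\ge c\,\mathcal B/\ell^3$, and the following hold.*

1. *Every estimator of $\psi(1)$ has error at least $c\mathcal L$ with probability at least $1/4$ under some law in $\mathcal M(a,b)$.*
2. *Let $\mathcal H$ consist of the constant matrices $0$ and $1$. Every learner with output in $\mathcal H$ has excess inaccuracy at least $c\mathcal L$ with probability at least $1/4$ under some law in $\mathcal M(a,b)$.*

Theorems 3.1 and 5.1 thus determine the minimax error within a factor $O(\ell^4)$ for all profiles. If the smaller rank is $k$, with $2\le k\le d/\ell$, the error lies between $ck/(d\log^2k)$ and $Ck/d$. The upper bound uses only one low-rank assumption, while the lower bound holds under both.

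The difficulty in the proof is that many weak factors are collectively visible. Each one lies below the detection threshold, but their combined effect appears in counts of short cycles of observed ratings. Comparing them with a model that has no factors would therefore lose a power of the rank.

We instead compare two models that both have many weak factors. A factor of strength $\lambda$ creates bias proportional to $\lambda^2$. After its signs are averaged out, it enters the likelihood only through $\lambda^4,\lambda^6,\dots$, because the shortest user-item cycle has four edges. We match these higher moments while keeping the second moments apart.

The same construction limits what weighting can achieve. A *weighting estimator* has the form
$$w_0(O)+\sum_{u,i}w_{u,i}(O)\,o_{u,i}r_{u,i}$$
for arbitrary functions $w_0,w_{u,i}$. This includes inverse propensity scoring and its clipped and self-normalized versions, with propensities learned from $O$ in any way.

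**Theorem 5.2 (Limit of Weighting).** *For all profiles $a,b$, every weighting estimator of $\psi(1)$ has worst-case root mean square error at least $c\,\ell^{-3}\max_j\bar a_j\,b_j$ over $\mathcal M(a,b)$.*

Here $b_j$ is not capped at $\sqrt{j/d}$. In particular, the bound is always at least $c\,d^{-1/2}\ell^{-3}$. By contrast, Theorem 3.1 with $\eta=1/n$ gives root mean square error $O(\mathcal S+\sqrt{\ell/n})$.

## 6 Related Work

Ma & Chen (2019) learn propensities under a nuclear norm constraint with a logistic link, and bound the resulting evaluation error by $O(\min(N,M)^{-1/4})$ for dense data. Under the corresponding constraint for our link, Theorem 3.1 gives $O(d^{-1/2})$. Abadie et al. (2024) prove product guarantees for DR estimation in dense latent factor models. Chen et al. (2026) and Mehrotra et al. (2026) study recovery of the matrix itself under non-uniform observation.

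Our two corrections adapt known ideas. Program (3) is a form of residual balancing (Athey et al., 2018; Hirshberg & Wager, 2021). Spectral balancing appears in Wang et al. (2021). Armstrong et al. (2022) pair it with a nuclear norm error bound in panel regression with weak factors, and our upper bound for exactly low-rank ratings follows their reasoning. Program (4) is a matrix version of the debiased weighting of Wang & Shah (2024). In approximately sparse regression, Bradic et al. (2019) find that one nuisance with decay exponent above $1/2$ suffices for root-$n$ estimation, which parallels the break point in Corollary 3.1.

The product of errors is optimal when only the accuracies of the two fits are known (Balakrishnan et al., 2023). Gu et al. (2026), Gu (2026), and Hu & Simchi-Levi (2026) obtain sharper minimax rates for black-box learners with observed covariates, by separating approximation error from stochastic error. The analogue of such a bound for a single rank-$j$ learner is $\min_j(a_jb_j+j/d)$. This has the order of $\mathcal B$ for exact rank, but it gives only $d^{-5/9}$ and $d^{-1/4}$ in the last two rows of Table 1. Their lower bounds do not address the fixed class of low-rank matrices.

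Our lower bound draws on correlated perturbations of propensities and outcomes (Robins et al., 2009), moment matching (Lepski et al., 1999; Cai & Low, 2011), and second moment calculations for hidden partitions (Mossel et al., 2015). Zhu (2019) proves lower bounds for factor models without strong factors. To our knowledge, the characterization for all pairs of profiles, its adaptive attainment, and the lower bounds for growing rank are new.

## 7 Conclusions

For approximately low-rank propensities and ratings in the model of Section 2, the unavoidable bias is a maximum of products, up to logarithms. A corrected DR estimator attains it and carries it into a generalization bound, while weighting by the missingness pattern in general does not.

Three gaps remain. The bounds differ by logarithmic factors, the lower bounds need comparable numbers of users and items, and the propensities must lie within a constant factor of one another.

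# Appendix: Proofs of Lemmas and Theorems

## A Proofs of the Upper Bounds

Call a random matrix $\xi$ *$K$-regular* if its entries are independent, with $|\xi_{u,i}|\le K/p$ and $\mathbb E\xi_{u,i}^2\le K/p$. We say *regular* when $K$ depends only on $\kappa$. By Bernstein's inequality, each of the following holds with probability at least $1-e^{-x}$:
$$|\langle1,\xi-\mathbb E\xi\rangle|\le C_K\delta,\tag{5}$$
$$\langle1,\xi\rangle\le2\langle1,\mathbb E\xi\rangle+C_K\delta^2\quad\text{if }\xi\ge0.\tag{6}$$

We use two further published results.

- If an $N\times M$ matrix has independent symmetric entries, bounded by $U$ and with variances at most $V$, its expected unnormalized spectral norm is at most $C(\sqrt{V\max(N,M)}+U\sqrt\ell)$ (Bandeira & van Handel, 2016).
- Let $T$ be a supremum of absolute values of sums of independent centered variables. Suppose the summands are bounded by $U$ and each sum has variance at most $V$. Then $T\le2\mathbb ET+C(\sqrt{Vy}+Uy)$ with probability at least $1-e^{-y}$ (Talagrand's inequality; Klein & Rio, 2005).

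**Lemma A.1 (Uniform Deviation).** *Let $\varphi_{u,i}$ be independent random functions on $[-2\kappa,2\kappa]$ that vanish at zero. Suppose that they are $\xi_{u,i}$-Lipschitz for a regular matrix $\xi$. With probability at least $1-e^{-x}$, all $G$ with $\|G\|_\infty\le2\kappa$ satisfy*
$$|\langle1,\varphi(G)-\mathbb E\varphi(G)\rangle|\lesssim\tau\|G\|_*+\delta .$$

*Proof.* Let $T_\rho$ be the supremum of the left side over those $G$ with $\|G\|_*\le\rho$. Let $\sigma$ be a matrix of independent random signs. Symmetrization, the contraction principle and the first result above give
$$\mathbb ET_\rho\le4\rho\,\mathbb E\|\sigma\xi\|_{\rm op}\lesssim\rho\big(d^{-1/2}+\sqrt\ell/d\big)\lesssim\rho\tau .$$
Talagrand's inequality applies with $U,V\lesssim1/n$. For $h=1,2,\dots$, take $\rho=2^h\delta/\tau$ and $y=2^hx$. This gives $T_\rho\lesssim2^h\delta$ for all $h$, except with probability $\sum_he^{-2^hx}\le e^{-x}$. For a given $G$, use the smallest $h$ with $\tau\|G\|_*\le2^h\delta$. □

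Taking $\varphi$ linear shows that a centered regular matrix is balanced with probability at least $1-e^{-x}$, provided $C_1$ is large enough.

**Proof of Lemma 3.1.** Let $Q(G)$ be the expectation of the unpenalized objective in (2). For both objectives,
$$c\|G-F\|^2\le Q(G)-Q(F)\le C\|G-F\|^2\qquad(G\in\mathcal C).$$
Apply Lemma A.1 to the entrywise loss at $F^\circ+G$ minus the loss at $F^\circ$. Its Lipschitz constants are at most $C(1+J_0\tilde O)$. Let $C_0$ be twice the constant that the lemma provides. With $D=\hat F-F^\circ$, optimality of $\hat F$ gives
$$Q(\hat F)-Q(F^\circ)\le\tfrac{C_0}2(\tau\|D\|_*+\delta)+C_0\tau(\|F^\circ\|_*-\|\hat F\|_*).$$

Let $j=\operatorname{rank}F^\circ$. Let $D_\perp$ be the part of $D$ orthogonal to both the row and column spaces of $F^\circ$. Then $\|F^\circ+D_\perp\|_*=\|F^\circ\|_*+\|D_\perp\|_*$ and $\|D-D_\perp\|_*\le\sqrt{2j}\,\|D\|$. Together with the triangle inequality, these facts give
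$$\|F^\circ\|_*-\|\hat F\|_*\le2\min\{\sqrt{2j}\,\|D\|,\|F^\circ\|_*\}-\|D\|_* .$$
Hence
$$\|\hat F-F\|^2+\tau\|D\|_*\lesssim\|F-F^\circ\|^2+\delta+\tau\min\{\sqrt j\,\|D\|,\|F^\circ\|_*\}.$$
Finish with $\|D\|\le\|\hat F-F\|+\|F-F^\circ\|$ and Young's inequality. □

For the next two proofs, let $\mathcal F_0$ record the set of pairs with label 0 and their data. Given $\mathcal F_0$, the other pairs are independent, and each has label 1 or 2 with equal probability. Put $\psi_1=\langle J_1Z,Y\rangle$. By (5), $|\psi_1-\psi(Z)|\lesssim\delta$. Choose $C_2$ to bound the entries of
$$\Gamma^*=Z(W-e^{-\kappa\Theta}),\qquad\Lambda^*=Ze^{\kappa A}X .$$

**Proof of Lemma 3.2.** At $\Gamma^*$, the matrix constrained in (3) is $E^*=J_1Z(\tilde Oe^{-\kappa\Theta}-1)$. Given $\mathcal F_0$, it is centered and regular. By Lemma A.1, (5) and (6), the following hold except with probability $6e^{-x}$:

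- $E^*$ is balanced.
- $|\langle E^*,Y-Y^\circ\rangle|\lesssim\delta$.
- $\|G\|_o\lesssim\|G\|+\delta$ for each $G\in\{\Gamma^*,X,Y-Y^\circ,1\}$.

Thus $\Gamma^*$ is feasible, and $\|\Gamma\|_o\le\|\Gamma^*\|_o\lesssim\|A\|+\delta$.

Next condition also on all labels and on $O$. This fixes $\Gamma$, while the ratings in fold 1 remain independent with mean $Y$. Since $\|1\|_o\lesssim1$, that fold has at most $Cn$ observed ratings. Hoeffding's inequality gives, except with probability $2e^{-x}$,
$$|\langle J_1\tilde OG,R-Y\rangle|\lesssim\delta\qquad\text{for }G\in\{\Gamma,\ ZW-\Gamma\}.$$
By Cauchy–Schwarz, $|c_{\rm W}|\le\|\Gamma\|_o\|X\|_o+C\delta\lesssim\|\Gamma\|_o\|X\|+\delta$.

Let $E=J_1(\tilde O(ZW-\Gamma)-Z)$. Then
$$\hat\psi_{\rm W}-\psi_1=\langle E,X\rangle+\langle J_1\tilde O(ZW-\Gamma),R-Y\rangle,$$
$$\langle E,X\rangle=\langle E,Y^\circ-\hat Y\rangle+\langle E^*,Y-Y^\circ\rangle+\langle J_1\tilde O(\Gamma^*-\Gamma),Y-Y^\circ\rangle .$$
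In the last line, the first term is $O(\tau\|Y^\circ-\hat Y\|_*+\delta)$ because $E$ is balanced. The second is $O(\delta)$. The absolute value of the third is at most $2\|\Gamma^*\|_o\|Y-Y^\circ\|_o\lesssim\|A\|\|Y-Y^\circ\|+\delta$. □

**Proof of Lemma 3.3.** Given $\mathcal F_0$, the matrices $J_1$ and $J_2$ have equal means. Outside fold 0, the matrix $Z\tilde OW(R-\hat Y)$ has mean $\Lambda^*$ and is independent of the remaining labels. So at $\Lambda^*$ the matrix constrained in (4) is centered and regular. Except with probability $e^{-x}$, $\Lambda^*$ is feasible, and then $\|\Lambda\|\le\|\Lambda^*\|\lesssim\|X\|$.

Now condition on all labels and on folds 0 and 2, which fixes $\Lambda$. Two applications of (5) to fold 1 give
$$c_{\rm I}=\langle J_1(e^{\kappa A}-1),\Lambda\rangle+O(\delta),$$
$$\hat\psi_{\rm I}-\psi_1=\langle J_1(e^{\kappa A}-1),ZX-\Lambda\rangle+O(\delta).$$
The first line gives the bound on $c_{\rm I}$. All matrices on the right are bounded, so entrywise
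$$(e^{\kappa A}-1)(ZX-\Lambda)=\kappa A(\Lambda^*-\Lambda)+O(A^2).$$
The matrix $H=J_1(\Lambda^*-\Lambda)$ is a difference of two balanced matrices, and $\|H\|\lesssim\|X\|$. Therefore
$$|\langle H,A\rangle|\le|\langle H,\Theta^\circ-\hat\Theta\rangle|+\|H\|\|\Theta-\Theta^\circ\|\lesssim\tau\|\Theta^\circ-\hat\Theta\|_*+\delta+\|X\|\|\Theta-\Theta^\circ\|.\qquad\square$$

**Proof of Theorem 3.1.** Let $k$ and $K$ be the smallest powers of two with $a_k\le\sqrt{k/d}$ and $b_K\le\sqrt{K/d}$. Both lie in $[2,2d)$. Let $\Theta_j,Y_j$ be the approximations supplied by the profiles.

Suppose first that $k\le K$. The term $j=k/2$ of $\mathcal S$ equals $k/(2d)$, so $k/d\le2\mathcal S$. Lemma 3.1, applied with $\Theta_k$ and $Y_K$, gives
$$\|A\|^2+\tau\|\hat\Theta-\Theta_k\|_*\lesssim\mathcal S+\delta,\qquad\|X\|\lesssim\sqrt{K/d}+\sqrt\delta .$$

For each power of two $j\in[k,K)$, we have $\bar a_j=a_j$ and $\bar b_j=\sqrt{j/d}$. Hence
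$$\tau\|\Theta_{2j}-\Theta_j\|_*\le\tau\sqrt{3j}\cdot2a_j\lesssim\bar a_j\bar b_j .$$
Summing over these $j$ gives $\tau\|\Theta_K-\hat\Theta\|_*\lesssim\mathcal S+\delta$.

The quantity $a_K\sqrt{K/d}$ is at most $k/d$ if $K=k$, and at most $\sqrt2\,\bar a_{K/2}\bar b_{K/2}$ if $K>k$. Also $a_K\sqrt\delta\le k/d+\delta$. So $\|X\|\|\Theta-\Theta_K\|\lesssim\mathcal S+\delta$. Lemma 3.3 with $\Theta^\circ=\Theta_K$, followed by Lemma 3.4, proves the bound.

If $K<k$, exchange the roles of the two matrices and use Lemma 3.2 with $Y^\circ=Y_k$. In either case the total failure probability is at most $15e^{-x}\le\eta$.

For the nuclear norm statement, take $\Theta^\circ=\Theta$ and $Y^\circ=Y$ in Lemmas 3.1–3.3, and apply Lemma 3.4. □

**Proof of Corollary 4.1.** For a guess $\pi':\mathcal V\to[1/\kappa,1]$, keep each observed rating $r$ with probability $1/(\kappa\pi'(r))$, and run Algorithm 1 with level $p/\kappa$. When $\pi'=\pi$, the retained indicators are independent of the ratings. Theorem 4.1 then applies with $d/\kappa$ in place of $d$, which increases its bound by at most a constant factor.

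Run this procedure for all $\pi'$ in a grid of mesh $\eta/(\kappa NM)$. At the grid point nearest to $\pi$, each retention probability is within $\eta/(NM)$ of the correct one. That run can therefore be coupled to equal the run at $\pi$, except with probability $\eta$.

There are at most $(2\kappa NM/\eta)^{|\mathcal V|}$ outputs. Return the one with the smallest squared error on the $m$ fresh ratings. Hoeffding's inequality and a union bound give the additional term. □

## B Proofs of the Lower Bounds

Call probability measures $\nu_0,\nu_1$ on $[0,1]$ *$L$-matched* if their moments of orders $2,\dots,L$ agree and the mean of $\nu_1$ exceeds that of $\nu_0$ by at least $L^{-2}$. The point masses at $0$ and $1$ are $1$-matched.

**Lemma B.1 (Matched Moments).** *An $L$-matched pair exists for every $L\ge1$.*

*Proof.* Markov's inequality for polynomials gives $|q'(0)|\le2L^2\max_{[0,1]}|q|$ when $\deg q\le L$. So the function $t$ has uniform distance at least $1/(2L^2)$ from the span of $1,t^2,\dots,t^L$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation 1 annihilates that span and integrates $t$ to at least $1/(2L^2)$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$. □

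**The two priors.** Fix an integer $j\le d+1$, an $L$-matched pair, a level $\mu\in[0.5,0.55]$, and amplitudes
$$0\le\epsilon,\zeta\le c_0/\sqrt{j\ell},$$
where $c_0$ is a sufficiently small constant. Under prior $h\in\{0,1\}$, draw $j$ independent factors. Factor $m$ has a strength $\lambda_m\ge0$ with $\lambda_m^2\sim\nu_h$, and independent uniform signs $s^m_u,t^m_i$. With $S^m_{u,i}=s^m_ut^m_i$, set
$$e^{\kappa\Theta}=\prod_{m=1}^j(1+\epsilon\lambda_mS^m),\qquad Y=\mu+\sum_{m=1}^j\frac{\zeta\lambda_mS^m}{1+\epsilon\lambda_mS^m}.\tag{7}$$
Ratings are Bernoulli with mean $Y$. Because the entries of $S^m$ are $\pm1$,
$$\begin{aligned}\kappa\Theta&=\tfrac12\sum_m\log(1-\epsilon^2\lambda_m^2)+\sum_m\operatorname{artanh}(\epsilon\lambda_m)\,S^m,\\ Y&=\mu-D+\sum_m\frac{\zeta\lambda_m}{1-\epsilon^2\lambda_m^2}\,S^m,\qquad D=\epsilon\zeta\sum_m\frac{\lambda_m^2}{1-\epsilon^2\lambda_m^2}.\end{aligned}\tag{8}$$
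Both matrices thus have rank at most $j+1$. Expanding the scalar $D$ as a geometric series and using the matched moments gives
$$\Delta:=\mathbb E_1D-\mathbb E_0D\ge j\epsilon\zeta\,(L^{-2}-2\epsilon^{2L})\ge\frac{j\epsilon\zeta}{2L^2}.\tag{9}$$

Apply Hoeffding's inequality to (8), conditionally on the strengths. Except with probability $(N+M)^{-20}$,
$$\|\kappa\Theta\|_\infty\le C\epsilon\sqrt{j\ell}\le0.1,\qquad\|Y-\mu\|_\infty\le C\zeta\sqrt{j\ell}\le0.1 .\tag{10}$$
The constant $C$ here does not depend on $c_0$. The same statement holds for the matrices built from any fixed subset of the factors. So that the data law is always defined, we replace $(\Theta,Y)$ by $(0,\frac12)$ if either norm in (10) exceeds $0.2$. Let $\mathbb P_h$ be the resulting mixture law of the observed data.

**Lemma B.2 (Indistinguishability).** *If also $\epsilon,\zeta\le c_0/\sqrt d$, then*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le j\big(4^{-L}+(N+M)^{-20}\big).$$

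*Proof.* Change the law of one strength at a time from $\nu_0$ to $\nu_1$. In the step for factor $m$, condition on all other factors. Except with probability $(N+M)^{-20}$, they satisfy (10), and then no replacement occurs for any value of factor $m$. It suffices to show that the conditional total variation distance is then at most $4^{-L}$.

Let $\mathbb Q$ be the product law of the data with factor $m$ omitted. At a given pair, let $q\le1/2$ be its propensity and $y\in[0.4,0.65]$ its expected rating. Write $z=\lambda_ms_u^mt_i^m$. By (7), adding factor $m$ changes $q$ to $q(1+\epsilon z)$, and changes $qy$ to $q(y+\epsilon yz+\zeta z)$. The likelihood ratio at this pair is therefore exactly $1+zf_{u,i}$, where
$$f_{u,i}=\begin{cases}\epsilon+\zeta/y,&\text{a rating 1 is observed},\\ \epsilon-\zeta/(1-y),&\text{a rating 0 is observed},\\ -\epsilon q/(1-q),&\text{the rating is missing}.\end{cases}$$
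Under $\mathbb Q$, the $f_{u,i}$ are independent and centered, with variances at most $v=Cp(\epsilon^2+\zeta^2)$. Since $p\sqrt{NM}\le\sqrt\kappa\,d$, a small $c_0$ ensures $16v^2NM\le3/4$.

Call a set $H$ of user-item pairs *even* if every user and every item occurs in it an even number of times. Averaging the likelihood ratio over factor $m$ gives
$$\sum_{H\text{ even}}\mathbb E_h\big[\lambda_m^{|H|}\big]\prod_{(u,i)\in H}f_{u,i}.$$
An even set has even size, and that size cannot be 2. So the coefficients for $h=0$ and $h=1$ agree when $|H|\le2L$. Otherwise they differ by at most 1.

The products are orthogonal in $L^2(\mathbb Q)$. The squared $L^2(\mathbb Q)$ distance between the two averaged ratios is thus at most
$$\sum_{H\text{ even},\,|H|>2L}v^{|H|}\le16^{-L}\sum_{H\text{ even}}(4v)^{|H|}=16^{-L}\,\mathbb E\prod_{u,i}(1+4vs_ut_i),$$
where $s_u,t_i$ are independent uniform signs. All factors in the last product are nonnegative, so its expectation is at most
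$$\mathbb Ee^{4v(\sum_us_u)(\sum_it_i)}\le\mathbb Ee^{8v^2M(\sum_us_u)^2}\le(1-16v^2NM)^{-1/2}\le2 .$$
By Cauchy–Schwarz, the total variation distance is at most $4^{-L}$. □

**Proof of Theorem 5.1.** The maximum defining $\mathcal B$ is attained at some $j\le\lceil d\rceil$. Also $\min\{\bar a_j,\ell^{-1/2}\}\ge\bar a_j\ell^{-1/2}$, and likewise for $b$. Hence $\mathcal L\ge c\mathcal B/\ell^3$.

Write $\psi=\psi(1)$. We prove the following claim: for any procedure that guesses the sign of $\psi-\frac12$, there is a law in $\mathcal M(a,b)$ with $|\psi-\frac12|\ge c\mathcal L$ under which it errs with probability at least $1/4$. Part 1 follows by thresholding the estimator at $\frac12$. Part 2 follows from $\mathcal P(0)-\mathcal P(1)=2\psi-1$.

*Parameters.* Let $j$ attain the maximum in $\mathcal L$, and let $j_0$ be a large absolute constant. If $j\ge j_0$, take $L=\lceil\log_4(100j)\rceil$ and any $L$-matched pair. If $j<j_0$, then $\mathcal L\lesssim1/d$. In that case reset $j=L=1$ and use the two point masses. In both cases set
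$$\epsilon=\frac{c_0\min\{\bar a_j,\ell^{-1/2}\}}{\sqrt j},\qquad\zeta=\frac{c_0\min\{\bar b_j,\ell^{-1/2}\}}{\sqrt j},\qquad\mu=\frac{1+\mathbb E_0D+\mathbb E_1D}2 .$$
Since $0\le D\le2c_0^2$, this $\mu$ is admissible. By (9), $\Delta\ge c\mathcal L$. By Lemma B.2, $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le0.3$.

If $\Delta<60/\sqrt{NM}$, then $\mathcal L\lesssim n^{-1/2}$. The claim then follows from the two laws with $\Theta=0$ and $Y=\frac12\pm c'/\sqrt n$ for a small constant $c'$. They belong to $\mathcal M(a,b)$, and their Kullback–Leibler divergence is $O(c'^2)$. From now on assume $\Delta\ge60/\sqrt{NM}$.

*Membership.* By (8), $\mathbb E\|\Theta\|^2\le5c_0^2a_j^2$ and $\mathbb E\|Y-\mu\|^2\le5c_0^2b_j^2$. So with probability at least $0.99$, we have $\|\Theta\|\le a_j$ and $\|Y-\mu\|\le b_j$. If (10) holds as well, the law is in $\mathcal M(a,b)$. Indeed, the constants $0$ and $\mu$ serve as approximations at ranks up to $j$, and the matrices themselves serve at higher ranks.

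*Separation.* By (8), before any replacement, $\psi$ has mean $\frac12+\frac\Delta2$ under prior 0 and $\frac12-\frac\Delta2$ under prior 1. Its variance is at most $\operatorname{Var}D+1/(NM)$.

For the point masses, $\operatorname{Var}D=0$. Otherwise (9) gives
$$\operatorname{Var}D\le4j\epsilon^2\zeta^2\le16L^4\Delta^2/j\le\Delta^2/3200$$
when $j_0$ is large enough. By Chebyshev's inequality, $\psi$ is within $\Delta/4$ of its mean with probability at least $0.99$.

Every test between $\mathbb P_0$ and $\mathbb P_1$ has average error probability at least $0.35$. The exceptional parameter sets above have prior mass at most $0.03$. Some remaining law therefore has error probability at least $1/4$, and it satisfies $|\psi-\frac12|\ge\Delta/4$. This proves the claim. □

**Proof of Theorem 5.2.** Choose $j\le d+1$ maximizing $\bar a_jb_j$. This maximum is at least $\bar a_1b_1=\tau$. Use (7) with
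$$\mu=\tfrac12,\qquad L=\lceil20\ell\rceil,\qquad\epsilon=\frac{c_0\bar a_j}{\sqrt{j\ell}},\qquad\zeta=\frac{c_0b_j}{\sqrt{j\ell}},$$
and condition both priors on the event (10).

For $t\in[0,1]$, let $Y_t=\frac12+t(Y-\frac12)$. This is (7) with $t\zeta$ in place of $\zeta$. By (10), $\|\Theta\|_\infty\le a_j$ and $\|Y_t-\frac12\|_\infty\le b_j$. So all the pairs $(\Theta,Y_t)$ give laws in $\mathcal M(a,b)$.

Let $T$ be a weighting estimator with worst-case root mean square error $\rho$. We may assume $\rho\le1$, so that $\mathbb ET^2\le4$ throughout the class. Let $m_h(t)$ be the mean of $T$ under conditioned prior $h$, with ratings drawn from $Y_t$. The law of $O$ does not depend on $t$, and $T$ is affine in the ratings. Hence $m_h$ is affine in $t$.

Lemma B.2 applies when $t\in\{0,\tau\}$. After allowing for the conditioning, the two data laws are within $C(N+M)^{-19}$ in total variation. By Cauchy–Schwarz, $|m_1(t)-m_0(t)|\lesssim(N+M)^{-9}$ at these two values of $t$. Affine extrapolation gives
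$$|m_1(1)-m_0(1)|\lesssim(N+M)^{-8}.$$

At $t=1$, the unconditioned prior means of $\langle1,Y\rangle$ differ by $\Delta$. By (9),
$$\Delta\ge c\,\bar a_jb_j/\ell^3\ge c\,\tau/\ell^3 .$$
Conditioning moves each mean by at most $C(N+M)^{-19}$, because (7) gives $\|Y\|_\infty\le1+2j$. Each conditioned mean is within $\rho$ of the corresponding $m_h(1)$. Therefore $2\rho\ge\Delta-C(N+M)^{-8}\ge\Delta/2$ when $N+M\ge C$. □
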